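# Risk-Neutral Toll Evaluation over Equilibrium Route Flows without Route Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium route flows are generally not unique, even when link flows are. A toll designer whose objective depends on routes therefore faces a polytope whose dimension can be exponential in the size of the network. We show that the uniform distribution on this polytope can nevertheless be handled in randomized polynomial time.

The setting is any network with fixed demands, a given nonnegative toll, and rational monotone affine travel times with nonnegative coefficients and positive free-flow times. In time polynomial in the input length and $1/\epsilon$, we approximate the volume of the polytope, and all coordinates of its centroid simultaneously, with relative error $\epsilon$. The centroid is returned in a compact form.

For a normalized linear route objective with efficiently computable coefficients, we obtain the risk-neutral value within $\epsilon$. We also obtain, within $\epsilon$, the worst case over all but a fraction $\gamma$ of the equilibria, at a cost polynomial in $\log(1/\gamma)$. In contrast, the fully risk-averse value is NP-hard to approximate. An example shows that the maximum entropy route flow is no substitute for the centroid.

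## 1 Introduction

In second-best toll pricing (SBTP), a designer charges tolls on selected links and drivers respond with a user equilibrium (UE). Ban, Lu, Ferris and Liu [1] observed that when the UE is not unique, the value of a toll depends on the designer's attitude to risk. They proposed a risk-averse model, which values a toll by its worst equilibrium. They solved it by direct search, evaluating each toll over an explicit representation of the solution set of an affine UE.

Two of the directions left open in [1] are a risk-neutral model, which averages uniformly over the solution set, and objectives that depend on route flows. The first was developed for link flows in [2], using random sampling; see [3] for general bilevel problems. The second matters because route flows remain undetermined even under strictly monotone travel times. The share of drivers who pay a toll, for example, is not a function of the link flows.

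The obstacle is dimension. The number of equilibrium routes can be exponential, and then a typical point of the solution set cannot even be written down. General volume algorithms [4] take time polynomial in the dimension, and Bayesian route flow samplers such as [5] work with an enumerated route set. The usual remedy is to select the maximum entropy route flow [6, 7], which can be computed without enumeration [8, 9]. This gives one equilibrium and says little about the others.

In this paper we show that enumeration is also unnecessary for the uniform distribution. Our main result, Theorem 2, applies to the affine UEs of [1] with rational data and positive free-flow times. More generally, it applies to any rational polytope of flows on acyclic subnetworks. It gives randomized polynomial-time approximations of the centroid, the volume, and exponentially remote quantiles of bounded linear objectives. Thus a designer can guard against all but a $2^{-1000}$ fraction of the equilibria in polynomial time, although the worst case over all of them is NP-hard to approximate. The results concern the evaluation of a toll and the choice among listed tolls. We do not treat optimization over a continuum of tolls.

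The closest earlier results are in convex geometry. Barvinok and Hartigan [10] represent the uniform distribution on $\{h\ge0: Ah=b\}$ by conditioning independent exponential variables whose means form the analytic center. They derive a Gaussian volume formula when no variable is too influential. Barvinok and Rudelson [11] need no such condition, but estimate the volume only within a factor exponential in the number of equations. Their representation is our starting point.

We add a way to find and remove the influential routes, and prove that after polynomially many removals the others act as a Gaussian vector. This reduces the problem to an integral of polynomial dimension. To our knowledge, no earlier method attains arbitrary relative accuracy without listing the routes. Separating a few influential variables from a Gaussian remainder is familiar from threshold functions [12], and our search for them follows [13].

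Section 2 describes the equilibrium route flows and the risk-averse model. Section 3 states the main theorem and proves a concentration inequality, which Section 4 applies to an example. Section 5 gives the reduction in dimension, Section 6 completes the algorithm, and Section 7 concludes. Standard facts and two technical proofs are in the appendices.

## 2 Risk-Averse SBTP over Route Flows

### 2.1 Equilibrium Route Flows

Consider a directed network with a set $Q$ of origin-destination (OD) pairs. The demands $d_q>0$ are rational and scaled so that $\sum_q d_q=1$. An *OD-link flow* is a vector $v=(v_a^q)\ge0$ such that $v^q$ sends $d_q$ units from the origin of $q$ to its destination. The total link flow is $x=\sum_q v^q$.

**Definition 1** A nonempty polytope $S$ of OD-link flows is *admissible* if it is given as the projection of an explicit rational linear system and, for each $q$, the link set
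$$E_q=\{a: v_a^q>0\text{ for some }v\in S\}$$
contains no directed cycle.

Let $n$ be the binary length of the input. Let $R$ be the set of routes that join some OD pair $q$ within $E_q$, and let $N=|R|$. Denote by $A_r$ the 0/1 incidence vector of route $r$, indexed by the pairs $(q,a)$, and by $A$ the matrix with these columns. The *route flow polytope* is
$$H=\{h\in\mathbb R^N: h\ge0,\ Ah\in S\}. \tag{1}$$
Flow decomposition gives $AH=S$, and every $h\in H$ satisfies $\sum_r h_r=1$.

Tolls $y$ are measured in units of time.

**Lemma 1** *Let the travel times be $t(x)=\alpha x+\beta$, where $\alpha$ is entrywise nonnegative and positive semidefinite (not necessarily symmetric) and $\beta>0$. Let $y\ge0$, and let all data be rational. Then the equilibrium OD-link flows form an admissible polytope $S(y)$, which can be constructed in polynomial time. The corresponding polytope $H(y)$ is the set of all equilibrium route flows.*

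**Proof.** Consider OD-link flows $v$ and node potentials $\pi^q$ with $\pi_i^q-\pi_j^q\le t_a(x)+y_a$ for each link $a=(i,j)$. On this polyhedron, the function
$$x^T(\alpha x+\beta+y)-\sum_q d_q\big(\pi^q_{\mathrm{origin}}-\pi^q_{\mathrm{destination}}\big)$$
is convex, quadratic and nonnegative. By linear programming duality, its zeros project onto the equilibria, and an equilibrium exists. One zero, with link flow $\bar x$, can be found exactly in polynomial time [14].

As in [1, Theorem 6], the set of all zeros is obtained by imposing $(\alpha+\alpha^T)(x-\bar x)=0$ and fixing the linear part of the function. Link costs are positive, so no equilibrium flow $v^q$ contains a cycle. Hence $S(y)$ is bounded. Being convex, it contains a point whose support includes every $E_q$, so these sets are acyclic. Finally, a route flow is an equilibrium exactly when its OD-link flow is one. □

Admissible polytopes also arise by fixing rational link flows, or counts on some links, within prescribed acyclic subnetworks.

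### 2.2 Risk-Averse Model

A *route objective* is a function
$$f(h)=\sum_{r\in R}c_rh_r,\qquad 0\le c_r\le1, \tag{2}$$
where $c_r$ is rational and computable in polynomial time from the route and the input. The coefficients may depend on the toll and need not be additive over links. The risk-averse value is $\Phi=\max_{h\in H}f(h)$.

We will use the *corridor* with $J$ stages. It has one OD pair and consists of $J$ pairs of parallel links in series. The links of a pair are called upper and lower, and each has $t_a=1+x_a$. The following observation is in the spirit of hardness results for couplings with given marginals [15].

**Theorem 1** *It is NP-hard to distinguish $\Phi=0$ from $\Phi=1$, even on an untolled corridor.*

**Proof.** Take an instance of not-all-equal 3-satisfiability [16] with $J$ variables, and identify routes with truth assignments. Let $c_r=1$ if every clause has both a true and a false literal under $r$, and $c_r=0$ otherwise. The unique equilibrium link flow is $1/2$ on every link. If some $c_r=1$, splitting the demand equally between $r$ and its complement gives an equilibrium with $f=1$. Otherwise $f\equiv0$. □

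## 3 Risk-Neutral SBTP over Route Flows

### 3.1 Model Formulation and the Main Result

From now on, $\Pr$ and $\mathbb E$ refer to the uniform distribution on $H$, and $\operatorname{vol}H$ is the volume of $H$ in its affine hull. For $0<\gamma\le1/2$, define
$$\Psi=\mathbb E f(h),\qquad \Phi_\gamma=\min\{s:\Pr(f(h)>s)\le\gamma\}. \tag{3}$$
Thus $\Psi$ is the risk-neutral value, and $\Phi_\gamma$ is the worst case after a fraction $\gamma$ of the equilibria is discarded. We write $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^\eta b$. For a vector $w$ of OD-specific link weights, $w(r)=A_r^Tw$ is the weight of route $r$.

**Theorem 2** *There is a randomized algorithm that takes an admissible polytope $S$, a route objective (2), and $\epsilon,\gamma\in(0,1/2]$. It runs in time polynomial in $n$, $1/\epsilon$ and $\log(1/\gamma)$. With probability at least $3/4$ it returns all of the following:*

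*(a) a list $B$ of routes, numbers $\bar h_r$ for $r\in B$, and weights $w$ such that, setting $\bar h_r=1/w(r)$ for $r\notin B$,*
$$\bar h_r=e^{\pm\epsilon}\,\mathbb E h_r\qquad\text{for every }r\in R;$$

*(b) the number $\log\operatorname{vol}H$, with error at most $\epsilon$;*

*(c) the numbers $\Psi$ and $\Phi_\gamma$, each with error at most $\epsilon$.*

The proof is completed in Section 6. Combining the theorem with Lemma 1, and taking medians of repeated runs, gives the following result on toll design.

**Corollary 1** *Assume the conditions of Lemma 1, and let $K_y$ be an explicit finite list of tolls with a route objective for each. A toll that minimizes $\Psi$ or $\Phi_\gamma$ over $K_y$ within $\epsilon$ can be found, with probability at least $3/4$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\gamma)$.* □

Some power of $\log(1/\gamma)$ is unavoidable under the exponential time hypothesis [17]. To see this, let $g$ be linear and nonnegative on $H$. Shrinking $H$ toward a maximizer of $g$ by the factor $1-s$ gives
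$$\Pr\big(g\ge s\max_H g\big)\ge(1-s)^{N-1},\qquad 0\le s<1. \tag{4}$$
In the proof of Theorem 1 we have $N=2^J$. For $\gamma=4^{-N}$, the two cases therefore give $\Phi_\gamma=0$ and $\Phi_\gamma\ge3/4$. Suppose that $\gamma$ is specified by its binary logarithm. An algorithm with error $1/3$ and running time $\mathrm{poly}(n)(\log(1/\gamma))^{o(1)}$ would then solve not-all-equal 3-satisfiability in time $2^{o(J)}$, contradicting the hypothesis.

### 3.2 The Analytic Center

We may assume $N\ge2$. Linear programming yields the sets $E_q$ and a rational point $v^0\in S$ that is positive on all of them. Split the flow at every node in the proportions given by $v^0$. This defines $h^0\in H$ with $h_r^0\ge2^{-\mathrm{poly}(n)}$ for all $r$.

The entries of $AA^T$ count routes through pairs of links, so they can be computed by dynamic programming. We use this matrix to delete dependent rows of $A$, together with the corresponding coordinates of $S$. This leaves $H$ unchanged. Henceforth $A$ has full row rank $m$.

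Every route leaves its origin exactly once. We can therefore compute weights $w^0$ with $w^0(r)=1$ for all $r$. Fix an integer $\ell$, polynomial in $n$, such that
$$m\le\ell,\qquad N\le2^\ell,\qquad h_r^0/N\ge2^{1-\ell}\quad\text{for all }r. \tag{5}$$
Define
$$W=\{w:\ 1/2\le w(r)\le2^\ell\text{ for all }r\}.$$
A *prefix* is an OD pair together with an initial segment, possibly empty, of one of its routes.

**Lemma 2** *Let $w\in W$ be rational. Let $\psi(t)$ be $\log t$, $1/t$ or $1/t^2$, and let $M$ be a monomial of degree at most two. The sum of $\psi(w(r))M(A_r)$ over all routes with a given prefix can be computed with error $2^{-b}$ in time polynomial in $n$, $b$ and the length of $w$.*

**Proof.** See Appendix B. □

The *analytic center* $h^*$ is the maximizer of $\sum_r\log h_r$ over $H$. For $w\in W$, put
$$\sigma(w)=\max_{v\in S}w^Tv,\qquad F(w)=\sigma(w)-\sum_r\log w(r).$$

**Lemma 3** *The following statements hold.*

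*(a) There is a minimizer $w^*$ of $F$ on $W$ with $h_r^*=1/w^*(r)$ and $\sigma(w^*)=w^{*T}Ah^*=N$.*

*(b) If $w\in W$ and $F(w)\le F(w^*)+1/10$, then the numbers $z_r=1/w(r)$ satisfy $z_r\ge2^{-\ell}$ and $\sum_r z_r\le2$.*

*(c) A rational $w$ as in (b) can be computed in polynomial time.*

**Proof.** Since $h^0>0$, we have $h^*>0$. The optimality conditions give $1/h_r^*=w^*(r)$, where $w^*$ is normal to $S$ at $Ah^*$. Hence $\sigma(w^*)=w^{*T}Ah^*=N$. It follows that $\sum_r h_r^0/h_r^*\le N$. By (5), $2^{1-\ell}\le h_r^*\le1$, so $w^*\in W$.

For $w\in W$, let $\lambda_r=h_r^*w(r)$. Since $\sigma(w)\ge w^TAh^*$,
$$F(w)-F(w^*)\ge\sum_r(\lambda_r-1-\log\lambda_r).$$
Every term is nonnegative, which proves (a). Under the hypothesis of (b), every term is at most $1/10$. This forces $\lambda_r\ge1/2$, that is, $z_r\le2h_r^*$. The lower bound on $z_r$ holds because $w\in W$.

Membership in $W$ is decided by shortest and longest paths in acyclic graphs. The set $W$ contains the ball of radius $1/(2m)$ about $w^0$. By Cramer's rule, it lies in a ball of radius $2^{\mathrm{poly}(n)}$. On $W$, the function $F$ is convex, has Lipschitz constant $2^{\mathrm{poly}(n)}$, and can be evaluated by Lemma 2 and linear programming. Fact A.2 gives (c). □

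### 3.3 Concentration on Routes with Small Flow

Put $\kappa=6\ell^2$. The essential feature of the next lemma is that $\kappa$ is polynomial in $n$, however large $N$ is.

**Lemma 4** *Let $w$ and $z$ be as in Lemma 3(b). If $|\theta_r|z_r\le1/2$ for all $r$, then*
$$\mathbb E\exp\big(\theta^T(h-z)\big)\le\exp\Big(\kappa+\sum_r\theta_r^2z_r^2\Big). \tag{6}$$
*In particular, if $c\in[0,1]^N$ is supported on routes with $z_r\le\bar z$, then for $0<\eta\le1$,*
$$\Pr\big(|c^T(h-z)|\ge\eta\big)\le2\exp\Big(\kappa-\frac{\eta^2}{8\bar z}\Big). \tag{7}$$

**Proof.** For $v\in\mathbb R^m$, let $H_v=\{h\ge0:Ah=v\}$ and
$$I(g,v)=\det(AA^T)^{-1/2}\int_{H_v}g,$$
where the integral is $(N-m)$-dimensional. If $g$ is a probability density on $\mathbb R_+^N$, then $I(g,\cdot)$ is the density of $Ah$. Let $\nu$ be the uniform probability measure on $S$. Since $h^0>0$, the affine hull of $H$ is $\{h:Ah\in\operatorname{aff}S\}$. Fubini's theorem gives
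$$\mathbb E e^{\theta^Th}=\frac{\int I(e^{\theta^Th},v)\,d\nu}{\int I(1,v)\,d\nu}. \tag{8}$$

We first bound the numerator. Let $g_\theta$ be the density of independent exponential variables with rates $1/z_r-\theta_r$. On $H$ we have $\sum_r h_r/z_r=w^TAh\le\sigma(w)$, and therefore
$$e^{\theta^Th}\le e^{F(w)}\prod_r(1-\theta_rz_r)^{-1}g_\theta(h).$$
Choose $m$ independent columns of $A$ and parametrize $H_v$ by the other coordinates. The chosen columns have determinant at least one in absolute value, and all rates are at most $2^{\ell+1}$. Thus $I(g_\theta,v)\le2^{m(\ell+1)}$ for every $v$. The numerator is at most
$$e^{F(w)}\,2^{m(\ell+1)}\prod_r(1-\theta_rz_r)^{-1}.$$

For the denominator, let $g^*$ be the density of independent exponential variables with means $h_r^*$. Under $g^*$, the vector $Ah$ has a log-concave density with mean $v^*=Ah^*$. By Markov's inequality, $\sum_r h_r\le2$ with probability at least $1/2$, and in that case $Ah\in[0,2]^m$. The supremum of the density is therefore at least $2^{-m-1}$. By Fact A.1, its value at $v^*$ is at least $e^{-m}2^{-m-1}$. Since $g^*=e^{-F(w^*)}$ on $H_{v^*}$, we obtain
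$$I(1,v^*)\ge e^{F(w^*)}e^{-m}2^{-m-1}.$$

The subset $(1-1/N)v^*+S/N$ of $S$ has $\nu$-measure at least $N^{-m}$. For $v$ in this subset, $H_v$ contains a translate of $(1-1/N)H_{v^*}$. Hence
$$I(1,v)\ge(1-1/N)^{N-m}I(1,v^*)\ge e^{-1}I(1,v^*).$$
The denominator in (8) is thus at least $e^{F(w^*)}N^{-m}(2e)^{-m-1}$.

By (5), $e^{1/10}2^{m(\ell+1)}N^m(2e)^{m+1}\le e^\kappa$. Also $e^{-s}/(1-s)\le e^{s^2}$ for $|s|\le1/2$. These bounds prove (6).

For (7), take $\theta=\pm\eta c/(4\bar z)$, use $\sum_r c_r^2z_r^2\le2\bar z$, and apply Markov's inequality. □

## 4 An Illustrative Example

Consider the corridor with a fixed rational toll $y\in(0,1)$ on every upper link. Each upper link carries the flow $\varrho=(1-y)/2$, and all $N=2^J$ routes are equilibrium routes. Let $|r|$ be the number of upper links on route $r$, and let $0$ denote the toll-free route. The objective is the share of drivers who pay something:
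$$f(h)=\sum_{r\ne0}h_r.$$

The best case is $f=\varrho$, attained by using only the all-upper and all-lower routes. In the maximum entropy route flow, the choices at different stages are independent. This gives $f=1-(1-\varrho)^J$, which tends to one.

We now find the analytic center. By Lemma 3(a) and symmetry,
$$h_r^*=\frac1{a+b|r|},\qquad a>0,\qquad a+b\varrho J=N.$$
If $b\le0$, then $h_r^*$ is nondecreasing in $|r|$, so $\sum_r|r|h_r^*\ge J/2$. This contradicts $\varrho<1/2$. Hence $b>0$ and $a+b\ge N/J$, which gives $h_r^*\le J/N$ for all $r\ne0$.

By Hoeffding's inequality, at most $2N\exp(-2J^{1/3})$ routes satisfy $\big||r|-J/2\big|>J^{2/3}$. Apart from route $0$, their total flow tends to zero. Consequently,
$$\varrho=\sum_r\frac{|r|}{J}h_r^*=\frac12f(h^*)+o(1),$$
and $f(h^*)\to1-y$. Applying (7) with $z=h^*$ yields
$$\Pr\big(|f(h)-f(h^*)|\ge\eta\big)\le2\exp\Big(\mathrm{poly}(J)-\frac{\eta^22^J}{8J}\Big).$$
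Table 1 collects the resulting limits.

| Valuation | Limit as $J\to\infty$ |
|---|---|
| Risk-prone (best case) | $(1-y)/2$ |
| Risk-neutral, $\Psi$ | $1-y$ |
| $\Phi_\gamma$ with $\gamma=\exp(-2^{J/2})$ | $1-y$ |
| Maximum entropy route flow | $1$ |
| Risk-averse, $\Phi$ | $1$ |

Table 1: Share of Drivers Who Pay a Toll

In almost all equilibria, a single route carries a share close to $y$ of the demand. The maximum entropy flow gives that route almost nothing, and for this objective it is asymptotically a worst case. Similar condensation occurs in random contingency tables [18]. The example also shows why a few routes must be treated separately from the rest.

## 5 Low-Dimensional Representation of the Uniform Distribution

Fix $w$ and $z$ as computed in Lemma 3(c).

### 5.1 Heavy and Light Routes

For $L\subset R$, let $A_L$ be the corresponding column submatrix of $A$, and let $V_L$ be its range. Define
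$$\Sigma_L=\sum_{r\in L}z_r^2A_rA_r^T,\qquad \tau_r(L)=z_r^2A_r^T\Sigma_L^+A_r\quad(r\in L),$$
where $+$ denotes the pseudoinverse. The numbers $\tau_r(L)$ are leverage scores, and they sum to $\dim V_L\le m$. Removing a route can increase the leverage of the others, so removal must be repeated.

**Lemma 5** *Given $0<\delta<1/4$, one can list, in time polynomial in $n$ and $1/\delta$, a set $B\subset R$ whose complement $L$ satisfies*
$$\tau_r(L)\le\delta\quad\text{and}\quad z_r\le2\delta\qquad\text{for all }r\in L.$$

**Proof.** We first bound the spectrum of $\Sigma_L$ for any $L$. Its trace is at most $4m$. Let $A_I$ consist of columns forming a basis of $V_L$. Then $\Sigma_L\succeq4^{-\ell}A_IA_I^T$. The nonzero eigenvalues of $A_IA_I^T$ are at most $m^2$, and their product is a positive integer. Hence every nonzero eigenvalue of $\Sigma_L$ is at least
$$\mu=4^{-\ell}m^{-2m}.$$

Suppose that $R\setminus L$ is listed. We can compute the integer matrix $A_LA_L^T$, and hence $V_L$, exactly. By Lemma 2 and the spectral bounds, we can then compute $\Sigma_L$ and $\Sigma_L^+$ to any polynomial number of bits. The same holds for the *mass* of a prefix, defined as the sum of $\tau_r(L)$ over the routes in $L$ that extend it.

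Start with $L=R$. Explore the prefixes in order of length, computing masses with error at most $\delta/4$. Keep and extend only those with computed mass at least $3\delta/4$. Each kept prefix has mass at least $\delta/2$, so at most $2m/\delta$ are kept at each length. Every prefix of a route with $\tau_r(L)>\delta$ is kept. If no complete route is kept, stop. Otherwise remove one kept route from $L$ and repeat.

A removed route has $\tau_r(L)\ge\delta/2$. Its removal multiplies $\det(\Sigma_L+\mu I)$ by
$$1-z_r^2A_r^T(\Sigma_L+\mu I)^{-1}A_r\le1-\frac{\tau_r(L)}2\le1-\frac\delta4.$$
This determinant always lies between $\mu^m$ and $(4m+\mu)^m$. There are thus at most $(4m/\delta)\log(1+4m/\mu)$ removals, which is polynomial in $n$ and $1/\delta$.

At termination, $\tau_r(L)\le\delta$ on $L$. Since $w^0(r)=1$, the Cauchy–Schwarz inequality gives
$$z_r^2\le\tau_r(L)\,w^{0T}\Sigma_Lw^0\le\delta\sum_{j\in L}z_j^2\le2\delta\max_{j\in L}z_j.$$
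Choosing $r$ to maximize $z_r$ on $L$ proves the second bound. □

We call the routes in $B$ *heavy* and those in $L$ *light*.

### 5.2 Gaussian Approximation of the Light Routes

We need a local limit theorem with relative error, whose requirements are polynomial in the dimension. Let $\phi$ be the standard Gaussian density on $\mathbb R^k$.

**Lemma 6** *Let $u_r\in\mathbb R^k$, $r\in L$, satisfy $\sum_r u_ru_r^T=I$ and $\|u_r\|^2\le\delta$. Let $Y_r$, $r\in L$, and $Y'$ be independent exponential variables with mean one. Denote by $p$ the density of $\sum_r u_r(Y_r-1)$, and by $p_j$ the density of this sum plus $u_jY'$. If $0<\eta\le1/100$, $D\ge1$, and*
$$\sqrt\delta\,\big(D+8(k+1)/\eta\big)^3\le\eta,$$
*then $p/\phi$ and every $p_j/\phi$ lie in $[1-2\eta,1+2\eta]$ on the ball of radius $D$ about the origin.*

**Proof.** See Appendix C. □

Given $B$ and $L$, we retain the heavy route flows and only the total load of the light routes:
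$$\Pi h=(h_B,\xi),\qquad \xi=A_Lh_L.$$
Give $\mathbb R^B\times V_L$ the squared norm $\|h_B\|^2+\xi^T(A_LA_L^T)^+\xi$. Then $\Pi$ is an isometry on the orthogonal complement of its kernel. Integrals below are taken with respect to the induced Lebesgue measure on
$$\Pi(\operatorname{aff}H)=\{(h_B,\xi)\in\mathbb R^B\times V_L:\ A_Bh_B+\xi\in\operatorname{aff}S\}.$$

**Theorem 3** *Let $S$ be admissible and $0<\zeta\le\eta\le1/100$. In deterministic time polynomial in $n$, $1/\eta$ and $\log(1/\zeta)$, one can compute a list $B$, a rational polytope $P\subset\Pi(\operatorname{aff}H)$ given as a projection, and a rational convex quadratic function $U$ with the following properties. Let $\mathcal E$ be the event $\Pi h\in P$.*

*(a) $\Pr(\mathcal E)\ge1-\zeta$.*

*(b) For every measurable $P'\subset P$, with volume measured in $\operatorname{aff}H$,*
$$\operatorname{vol}\{h\in H:\Pi h\in P'\}=e^{\pm5\eta}\int_{P'}e^{-U}.$$

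*(c) $\mathbb E[h_r\mid\mathcal E]=e^{\pm5\eta}z_r$ for every $r\in L$.*

*(d) $\Pr\big(|c_L^T(h_L-z_L)|\ge\eta\big)\le\zeta$ for every $c\in[0,1]^N$.*

**Proof.** Set
$$D_0=\lceil\kappa+1+\log(2m/\zeta)\rceil,\qquad D=m(D_0+2),\qquad \delta=\frac{\eta^2}{(D+8(m+1)/\eta)^6}.$$
Note that $D$ does not depend on the number of heavy routes. Apply Lemma 5 with this $\delta$. If $L$ is empty, take $P=H$ and $U=0$.

Otherwise let $k=\dim V_L$. A Cholesky factorization on $V_L$ gives a $k\times m$ matrix $T$ with $T\Sigma_LT^T=I$. This matrix is injective on $V_L$. Define
$$u_r=z_rTA_r,\qquad X(\xi)=T(\xi-A_Lz_L).$$
Then $\sum_{r\in L}u_ru_r^T=I$ and $\|u_r\|^2=\tau_r(L)\le\delta$, so Lemma 6 applies.

By Lemma 2 and the spectral bounds in the proof of Lemma 5, we can compute a rational affine map $\tilde X$ with $\|\tilde X-X\|\le\eta/D$ on $V_L\cap[0,1]^m$. Let
$$P=\big\{(h_B,\xi):\ h_B\ge0,\ \ \xi\in V_L\cap[0,1]^m,\ \ A_Bh_B+\xi\in S,\ \ \|\tilde X(\xi)\|_\infty\le D_0+1\big\}.$$

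To prove (a), fix a coordinate $i$. Apply (6) with $\theta_r=\pm(TA_r)_i$ on $L$ and $\theta_r=0$ on $B$. Here $|\theta_r|z_r\le\sqrt\delta$ and $\sum_r\theta_r^2z_r^2=1$. Markov's inequality and a union bound give
$$\Pr\big(\|X(A_Lh_L)\|_\infty>D_0\big)\le2me^{\kappa+1-D_0}\le\zeta.$$
The other constraints defining $P$ hold for every $h\in H$. This proves (a).

For (b), fix $(h_B,\xi)\in P$. Its preimage in $H$ is a copy of
$$H_L(\xi)=\{h_L\ge0:A_Lh_L=\xi\}.$$
The joint density of the independent variables $z_rY_r$, $r\in L$, is constant on this set, with value $e^{-w^T\xi}/\prod_{r\in L}z_r$. Therefore its $(|L|-k)$-dimensional volume is
$$K_0\,e^{w^T\xi}\,p(X(\xi)),\qquad K_0=\det(TA_LA_L^TT^T)^{1/2}\prod_{r\in L}z_r. \tag{9}$$

We use (9) pointwise, because $\xi$ may range over a proper affine subspace of $V_L$. This is legitimate. The fiber integrals defining $p$ and $p_r$ are log-concave, so they are continuous in the interiors of their supports. By Appendix C, these interiors contain the ball of radius $D$.

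On $P$, both $X$ and $\tilde X$ have norm at most $D$. Thus $p(X)/\phi(X)\in[1-2\eta,1+2\eta]$ and $\big|\|X\|^2-\|\tilde X\|^2\big|\le2\eta$. Using Lemma 2, compute a rational number $K_1$ within $\eta$ of $\log K_0-(k/2)\log(2\pi)$, and set
$$U(h_B,\xi)=\tfrac12\|\tilde X(\xi)\|^2-w^T\xi-K_1.$$
Then (9) equals $e^{\pm5\eta}e^{-U}$ on $P$. Fubini's theorem gives (b).

For (c), the conditional distribution of $h_L$ given $\Pi h$ is uniform on $H_L(\xi)$. Multiplying the density of $Y_r$ by its argument gives the density of $Y_r+Y'$. Hence
$$\mathbb E[h_r\mid\Pi h]=z_r\frac{p_r(X(\xi))}{p(X(\xi))}.$$
By Lemma 6, this is $e^{\pm5\eta}z_r$ on $\mathcal E$.

Finally, (d) follows from (7) with $\bar z=2\delta$, because $\eta^2/(16\delta)\ge D_0$. □

## 6 Solution Approach

### 6.1 Integration over the Reduced Polytope

We record a standard consequence of the volume algorithm of [4].

**Lemma 7** *Let $P$ be a rational polytope given as a projection, and let $U$ be a rational convex quadratic function. Then $\log\int_Pe^{-U}$, taken in the affine hull of $P$, can be estimated within $\eta$ in randomized time polynomial in the input length, $1/\eta$ and the logarithm of the inverse failure probability.*

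**Proof.** Minimize $U$ exactly [14] and subtract the minimum. Let $b(s)$ be the volume of $P\cap\{U\le s\}$, so that
$$\int_Pe^{-U}=\int_0^\infty e^{-s}b(s)\,ds.$$
By convexity, $b(s)\le s^{\dim P}b(1)$ for $s\ge1$, while the integral is at least $b(1)/e$. We may therefore truncate it at a polynomial value of $s$, with relative error at most $\eta/4$. Since $b$ is nondecreasing, rounding its argument up to a multiple of $\eta/4$ changes the integral by a factor of at most $e^{\eta/4}$.

Only polynomially many volumes remain. Each is the volume of a convex set containing a copy of $P$ shrunk toward the minimizer by a factor $2^{-\mathrm{poly}}$. Linear programming provides the inner ball and the membership test required by Fact A.3. □

### 6.2 Proof of Theorem 2

Let $\eta=1/\lceil100/\epsilon\rceil$ and $\zeta=\eta\gamma2^{-\ell}$. Apply Lemma 3 and Theorem 3. We use polynomially many randomized estimates, each repeated often enough that all succeed with probability at least $3/4$. Integrals are estimated within a factor $e^{\pm\eta}$ by Lemma 7. A polytope of smaller dimension than the domain of integration contributes zero, and linear programming detects this case.

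By Theorem 3(a), conditioning on $\mathcal E$ changes the expectation of a $[0,1]$-valued variable by at most $\zeta$.

*Centroid.* Integrating (4) and using (5) gives $\mathbb E h_r\ge h_r^0/N\ge2^{-\ell}$. Hence
$$\mathbb E[h_r\mid\mathcal E]=e^{\pm2\eta}\,\mathbb E h_r\qquad\text{for every }r.$$
For a light route, Theorem 3(c) now gives $1/w(r)=e^{\pm7\eta}\mathbb E h_r$. For a heavy route, let $\bar h_r$ be the estimate of
$$\int_Ph_re^{-U}\Big/\int_Pe^{-U}.$$
The numerator has the form required by Lemma 7 after we add a variable ranging over $[0,h_r]$. By Theorem 3(b), $\bar h_r=e^{\pm14\eta}\mathbb E h_r$. This proves part (a).

*Volume.* Theorem 3(b) gives $\Pr(\mathcal E)\operatorname{vol}H=e^{\pm5\eta}\int_Pe^{-U}$. The estimate of the logarithm of this integral is therefore within $8\eta$ of $\log\operatorname{vol}H$. This proves part (b).

*Risk-neutral value.* The prefix sums of Lemma 2 allow us to draw a route link by link, with probability proportional to $z_r$ up to an exponentially small total variation error. Since $\sum_r z_r\le2$, polynomially many draws give a number $\tilde c$ within $\eta$ of $c_L^Tz_L$. By the centroid estimate,
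$$|c_B^T\bar h_B+\tilde c-\Psi|\le e^{14\eta}-1+\eta\le\epsilon.$$

*Quantile.* Let $G(s)=\Pr(f\ge s)$, and let $\tilde G(s)$ be the estimate of
$$\int_{P\cap\{c_B^Th_B+\tilde c\ge s\}}e^{-U}\Big/\int_Pe^{-U}.$$
By Theorem 3(d), $c_B^Th_B+\tilde c$ is within $2\eta$ of $f$, except with probability $\zeta$. Together with parts (a) and (b) of that theorem, this gives
$$e^{-12\eta}\big(G(s+2\eta)-2\zeta\big)\le\tilde G(s)\le e^{12\eta}\big(G(s-2\eta)+2\zeta\big). \tag{10}$$

We claim that, for $0<s\le1$,
$$G(\Phi_\gamma+s)\le\gamma2^{-s},\qquad G(\Phi_\gamma-s)\ge\gamma2^s. \tag{11}$$
This is immediate if $f$ is constant on $H$. Otherwise $G(0)=1$, $G(\Phi_\gamma)=\gamma$ and $0<\Phi_\gamma\le1$. The function $G$ is log-concave by Fact A.1. Hence $G(b)\le\gamma^{b/\Phi_\gamma}$ for $b\ge\Phi_\gamma$, and the reverse inequality holds for $0\le b\le\Phi_\gamma$. Since $\gamma\le1/2$ and $G=1$ on the negative axis, (11) follows.

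Use (11) with $s=48\eta$, together with (10) and $\zeta\le\eta\gamma$. We obtain
$$\tilde G(s)\le\gamma e^{12\eta}(e^{-33\eta}+2\eta)<\gamma\qquad\text{if }s\ge\Phi_\gamma+50\eta,$$
$$\tilde G(s)\ge\gamma e^{-12\eta}(e^{33\eta}-2\eta)>\gamma\qquad\text{if }s\le\Phi_\gamma-50\eta.$$
Return the largest multiple $s$ of $\eta$ in $[-1,2]$ with $\tilde G(s)\ge\gamma$. It is within $51\eta\le\epsilon$ of $\Phi_\gamma$. This proves part (c). □

## 7 Conclusion

We studied the valuation of a toll when the objective depends on non-unique route flows. For admissible flow polytopes, the uniform distribution on route flows reduces to a polynomial list of heavy routes and a Gaussian weight on the load of the others. This gives randomized polynomial-time approximations of its centroid and volume. It also gives additive approximations of the mean and of very remote quantiles of normalized linear objectives. The fully risk-averse value is NP-hard to approximate.

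Three questions remain open.

(a) Corollary 1 chooses from a finite list of tolls. A guarantee for continuous tolls would require quantitative control of how the centroid varies with the toll.

(b) For nonlinear travel times, the exact equilibrium set need not be rational. Theorem 2 applies to the link flows and acyclic subnetworks returned by an assignment algorithm, but we have not bounded the effect of the assignment error.

(c) The uniform distribution is a modeling assumption, and Section 4 shows that it has strong consequences. It would be useful to know which other beliefs about route flows admit a similar reduction.

## Appendices

### A Standard Facts

**Fact A.1** Marginals of log-concave functions are log-concave [19]. The value of a log-concave probability density on $\mathbb R^m$ at its mean is at least $e^{-m}$ times its supremum [20].

In the next two facts, a convex body is given by a membership oracle, an inner ball and an outer ball. Its size is the dimension plus the binary length of these balls.

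**Fact A.2** [21, Section 4.3] Suppose that a convex function on such a body has a known Lipschitz constant and can be evaluated to any precision. It can be minimized within $\eta$ in oracle time polynomial in the size, the binary length of that constant, and $\log(1/\eta)$.

**Fact A.3** [4] The volume of such a body can be estimated within a factor $e^{\pm\eta}$ in randomized oracle time polynomial in the size, $1/\eta$ and the logarithm of the inverse failure probability.

### B Proof of Lemma 2

**Proof.** We first approximate $\psi$ by a sum of exponentials, as in [22]. Let $s$ be a positive integer and $\lambda_j=e^{j/s}$. Poisson summation, applied to $u\mapsto e^u\exp(-e^u)$, gives
$$\frac ts\sum_{j\in\mathbb Z}\lambda_je^{-\lambda_jt}=\sum_{k\in\mathbb Z}\Gamma(1-2\pi iks)\,t^{2\pi iks},\qquad t>0.$$
Since $|\Gamma(1+iu)|^2=\pi u/\sinh(\pi u)$, the right side is $1+O(2^{-s})$. Discarding the two tails on the left gives, uniformly for $t\ge1/2$,
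$$\frac1t=\frac1s\sum_{|j|\le s^2}\lambda_je^{-\lambda_jt}+O(2^{-s}).$$
Squaring gives a similar formula for $1/t^2$. Integrating from $1$ to $t$ gives one for $\log t$, with error $O(2^{\ell-s})$ on $[1/2,2^\ell]$. Since $N\le2^\ell$, the choice $s=b+2\ell+O(1)$ makes the total approximation error at most $2^{-b-1}$.

It remains to compute polynomially many sums of the form $\sum_r e^{-\lambda w(r)}M(A_r)$ with $\lambda\ge0$. Give deleted coordinates weight zero. Using shortest-path potentials in $E_q$, write $w(r)$ as a positive constant plus a sum of nonnegative link weights. Then $e^{-\lambda w(r)}$ is a product of factors in $[0,1]$, so it suffices to round each factor to polynomially many bits.

The rounded sum is computed exactly by dynamic programming on $E_q$, as in logit loading [23]. The recursion starts at the end of the prefix and records which of the at most two links in $M$ have been used. □

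### C Proof of Lemma 6

**Proof.** Put $Z=8(k+1)/\eta$ and fix $x\in\mathbb R^k$ with $\|x\|\le D$. For $s=x+i\omega$ with $\omega\in\mathbb R^k$, the logarithm of the moment generating function is
$$\Lambda(s)=\sum_r\big[-\log(1-u_r^Ts)-u_r^Ts\big].$$
It is well defined because $|u_r^Tx|\le1/2$. Fourier inversion of the exponentially tilted density gives
$$\frac{p(x)}{\phi(x)}=(2\pi)^{-k/2}\int_{\mathbb R^k}g(\omega)\,d\omega,\qquad g(\omega)=\exp\Big(\Lambda(x+i\omega)-\tfrac12\|x\|^2-ix^T\omega\Big). \tag{12}$$
The bound (13) below shows that $g$ is integrable. This justifies the inversion and shows that the density has a continuous version.

Suppose first that $\|\omega\|\le Z$. Then $|u_r^Ts|\le1/2$, and the series of the logarithm gives
$$\big|\Lambda(s)-\tfrac12s^Ts\big|\le\tfrac23\sum_r|u_r^Ts|^3\le\tfrac23\sqrt\delta\,\|s\|^3\le\tfrac23\eta.$$
Thus $g(\omega)=\exp(-\|\omega\|^2/2+\varepsilon(\omega))$ with $|\varepsilon(\omega)|\le2\eta/3$.

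For $p_j$, the integrand has the additional factor $(1-u_j^Ts)^{-1}$. On this region, its logarithm has modulus at most $2\sqrt\delta(D+Z)\le\eta/3$. For every $\omega$, the factor itself has modulus at most two.

The Gaussian mass outside the ball of radius $Z$ is at most $k/Z^2\le\eta/16$. For both $p$ and $p_j$, the region $\|\omega\|\le Z$ therefore contributes to (12) a number within $1.1\eta+\eta/16$ of one.

For general $\omega$,
$$|g(\omega)|=e^{\Lambda(x)-\|x\|^2/2}\prod_r\Big(1+\frac{(u_r^T\omega)^2}{(1-u_r^Tx)^2}\Big)^{-1/2}\le e^\eta\prod_r\Big(1+\frac{(u_r^T\omega)^2}4\Big)^{-1/2}.$$
The numbers $(u_r^T\omega)^2$ sum to $\|\omega\|^2$. Each is at most $\|\omega\|^2/(2k+2)$, because $\delta\le1/(2k+2)$. Concavity of the logarithm now gives
$$|g(\omega)|\le e^\eta\Big(1+\frac{\|\omega\|^2}{8(k+1)}\Big)^{-(k+1)}. \tag{13}$$

The unit sphere in $\mathbb R^k$ has area at most $(2\pi)^{k/2}$. Including the factor two for $p_j$, the region $\|\omega\|>Z$ thus contributes at most
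$$2e^\eta(8k+8)^{k+1}\int_Z^\infty b^{-k-3}\,db\le\frac{2e^\eta}{Z}\le\frac\eta4$$
in absolute value. The total error is less than $2\eta$. □
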